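\documentclass[a4paper, reqno]{amsart}

\title{Can ill-conditioning be confined to the variables that cause it?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\tspace}{\mathcal{T}}
\newcommand{\bD}{\overline{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{abstract}
The least-squares condition number of a variable in an underdetermined system bounds the sensitivity of every method for computing it from below. We prove two converses for semialgebraic, and more generally o-minimal, problems with Euclidean outputs. First, give each of the $m$ output variables its own sensitivity budget, a positive semialgebraic function of the input. If the problem is regular, its solution sets are compact, and its linearisation meets the budgets jointly at every solution, then one semialgebraic solver meets them all up to the factor $m$. Second, if the solution sets are closed and all outputs are measured in one fixed Euclidean norm, then some semialgebraic solver has condition number at most $1+\epsilon$ times the supremum of the least-squares condition number over the solutions near a minimum-norm solution. Both bounds hold outside a set of inputs of lower dimension, uniformly up to the ill-posed inputs. We obtain an orthogonal Tucker decomposition in which every factor attains its own condition number up to a dimensional constant, and a canonical Tucker core with condition number at most $1+\epsilon$ almost everywhere.
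\end{abstract}

\maketitle

\section{Introduction}

Many computations amount to solving a system $F(x,y,z)=c$, in which $x$ is given, $y$ is wanted, and $z$ is auxiliary. Write $S(x)$ for the set of all $y$ that solve the system for some $z$. If $S(x)$ has more than one element, an algorithm must choose one. The choice is a map $s$ with $s(x)\in S(x)$, which we call a \emph{solver}. Its sensitivity is Rice's condition number \cite{Rice}
\[
\kappa[s](x):=\limsup_{x'\to x}\frac{\norm{s(x')-s(x)}}{d_\X(x,x')},
\]
which equals $\norm{Ds(x)}$ where $s$ is differentiable.

Dewaele and Vannieuwenhoven \cite{DV} attached a condition number to the system itself by comparing a solution with the nearest solution of the perturbed system. Dewaele \cite{Dew} extended this to subsets of the variables, for a class of systems called \emph{constant-rank elimination problems} (CREPs). We work with
\begin{equation}\label{eq: kappa}
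\kappa(x,y):=\limsup_{x'\to x}\frac{\dist(y,S(x'))}{d_\X(x,x')},\qquad y\in S(x).
\end{equation}
The number $\kappa_{x\mapsto y}[F](x,y,z)$ of \cite{Dew} only admits solutions whose latent part is close to $z$, so it is at least $\kappa(x,y)$. Our upper bounds in terms of \eqref{eq: kappa} therefore hold for it as well.

Every solver satisfies
\begin{equation}\label{eq: lower}
\kappa(x,s(x))\le\kappa[s](x).
\end{equation}
This is how the theory identifies the variables that cause ill-conditioning. The diagnosis is one-sided, however. It does not say that the variables it clears can be computed with a small condition number, and there are three reasons for doubt.

First, the number \eqref{eq: kappa} is attained by a solution map that is tailored to the base point. These maps do not fit together, even locally (Example~\ref{ex: frames}). Second, the neighbourhoods on which they are useful may shrink as the input approaches an ill-posed one, so finitely many of them need not cover the inputs of greatest interest. Third, variables compete. In the equation $y_1-y_2=x/\delta$, either variable has condition number $0$, but no solver makes both insensitive when $\delta$ is small.

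The Tucker decomposition shows what is at stake. By \cite{Dew}, its core has condition number $1$, and a non-square basis matrix has condition number $1/\sigma$, where $\sigma$ is the least nonzero singular value of a flattening. The higher-order singular value decomposition \cite{HOSVD} picks the bases as singular vectors, which are sensitive to small gaps between singular values. If we pick them in another way, a basis may still rotate within its span at a rate of order $1/\sigma$, and the core must undo that rotation. It is not evident that any finite procedure keeps the core well-conditioned as $\sigma\to0$, let alone one that also respects the condition numbers of the bases.

\subsection{Contributions}

We show that the diagnosis is accurate for problems that have a finite description. Fix an o-minimal expansion of the real field \cite{vdD98}, and call its sets and maps \emph{definable}. The reader may take this word to mean \emph{semialgebraic}. \emph{Almost every} will mean outside a definable subset of lower dimension.

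\begin{definition}
A \emph{definable problem} consists of a definable manifold $\X$ with a definable Riemannian metric and a definable set $\PP\subseteq\X\times\R^m\times\R^l$ whose \emph{solution sets}
\[
S(x):=\{y\in\R^m \mid (x,y,z)\in\PP\text{ for some }z\}
\]
are nonempty and closed. The problem is \emph{regular} if $\PP$ is a manifold and its projection onto $\X$ is a submersion.
\end{definition}

The set of solutions of a CREP is a manifold that submerses onto the input space \cite{Dew}. Hence a definable CREP with nonempty closed solution sets in $\R^m$ is a regular problem. Our first theorem gives each variable its own budget. The budgets depend on the input, and their ratios need not be bounded.

\begin{theorem}\label{thm: budgets}
Let $\PP$ be a regular definable problem with compact solution sets in $\R^m$, and let $M_1,\dots,M_m\colon\X\to(0,\infty)$ be definable. Suppose that, at every $(x,y,z)\in\PP$, every $\dot x\in\tspace_x\X$ can be completed to a tangent vector $(\dot x,\dot y,\dot z)$ of $\PP$ with
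\begin{equation}\label{eq: budget}
\sum_{i=1}^m\Big(\frac{\dot y_i}{M_i(x)}\Big)^2\le\norm{\dot x}^2 .
\end{equation}
Then there is a definable solver $s$ such that, for almost every $x$ and all $\dot x$,
\[
\sum_{i=1}^m\Big(\frac{Ds_i(x)[\dot x]}{M_i(x)}\Big)^2\le m^2\norm{\dot x}^2 .
\]
In particular, $\kappa[s_i]\le mM_i$ almost everywhere, for all $i$ at once.
\end{theorem}

For a CREP, the hypothesis says that the condition number of \cite{Dew} is at most $1$ in a weighted norm, so it can be checked by linear least squares. Conversely, a definable solver that meets the budgets exhibits such tangent vectors at almost every solution it returns. The factor $m$ does not depend on the degrees of the equations, the number of inputs or latent variables, or the curvature of the solution sets.

If the wanted variables are measured in one fixed norm, then almost nothing is lost, and neither regularity nor compactness is needed.

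\begin{theorem}\label{thm: sharp}
Let $\PP$ be a definable problem, $s_0$ a definable solver, and $\epsilon>0$. Suppose that either
\begin{enumerate}
\item[(i)] $s_0$ is bounded, and put $\tau(x):=\epsilon$, or
\item[(ii)] $s_0(x)$ has minimal norm in $S(x)$ for all $x$, and put $\tau(x):=\epsilon\norm{s_0(x)}$.
\end{enumerate}
Then there is a definable solver $s$ with $\norm{s-s_0}\le\tau$ such that, for almost every $x$,
\begin{equation}\label{eq: sharp}
\kappa[s](x)\le(1+\epsilon)\sup\{\kappa(x,y)\mid y\in S(x),\ \norm{y-s_0(x)}\le\tau(x)\}.
\end{equation}
\end{theorem}

A solver as in (ii) always exists. Suppose that $\kappa(x,y)=\kappa(x)$ does not depend on $y$, as happens when the solution sets are the orbits of a group of isometries. Then \eqref{eq: lower} and \eqref{eq: sharp} give
\[
\kappa(x)\le\kappa[s](x)\le(1+\epsilon)\kappa(x)\quad\text{for almost every }x .
\]
For such problems, the least-squares condition number is thus exactly the infimum of the classical condition numbers of definable solvers. In the language of \cite{DV}, one refinement of the problem is nearly optimal at almost all inputs simultaneously. Part (i) says that any bounded definable solver, however sensitive, can be repaired by an arbitrarily small change.

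The exceptional set accommodates jumps, which topology may force on a solver. For regular problems and continuous budgets, it disappears if we allow finitely many overlapping branches (Corollary~\ref{cor: branches}). A semialgebraic solver can be evaluated by a fixed finite number of arithmetic operations, comparisons and extractions of real roots. By Theorem~\ref{thm: uniform}, this number can be bounded independently of the coefficients of the problem. We give no explicit bound on it, and we make no claim about rounding errors in the evaluation.

The closest earlier results that we know of are selection theorems of other kinds. A Lipschitz compact-valued map on an interval has a selection with the same Lipschitz constant \cite{Hermes}, but this selection need not be definable; see \cite{DD} for one-parameter definable families. In several variables, Lipschitz selections have been studied for convex values \cite{FS} and, within the definable category, for affine values \cite{PR}. Those results are global, and their constants depend on the dimension. Quantitative forms of definable choice \cite{YC,LRT} control the complexity of an approximate selection rather than its derivative. Our proofs borrow three ideas: slicing at levels that are not nearly critical \cite{YC}, examining a set over a valued field one scale at a time \cite{Hal}, and norm-preserving matrix completion \cite{Parrott,DKW}.

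\subsection{Outline}
Section~\ref{sec: germs} turns solvers into points over an ordered field. The main results are proved in Section~\ref{sec: proofs}. Section~\ref{sec: limits} shows that several of their restrictions are necessary. Section~\ref{sec: Tucker} treats Tucker decompositions, and Section~\ref{sec: conclusion} concludes.

\subsection{Notation}
Manifolds are embedded $C^2$ submanifolds of a Euclidean space, unless stated otherwise. Vectors carry the Euclidean norm and matrices the spectral norm. For a positive definite $Q$, we write $\norm{a}_Q^2:=a^TQa$. The orthogonal projector onto a subspace $W$ is $P_W$. Gradients are row vectors. We use definable choice, $C^r$ cell decomposition and dimension theory \cite{vdD98,Coste} without comment. The function \eqref{eq: kappa} is definable, since $d_\X(x,x')$ is asymptotic to the Riemannian length of the projection of $x'-x$ onto $\tspace_x\X$.

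\section{Solvers as points over a field of germs}
\label{sec: germs}

We will prove the following stronger form of the main results.

\begin{theorem}\label{thm: uniform}
Let the data of Theorem~\ref{thm: budgets} or \ref{thm: sharp} depend definably on a parameter $\theta$. Keep $\epsilon$ fixed and, in case (i), let $s_0$ be bounded uniformly in $\theta$. Then $s$ can be chosen definable in $(\theta,x)$. Moreover, the set of pairs $(\theta,x)$ has a finite partition into $C^1$ cells on which $s$ is $C^1$, such that the asserted bound holds at every point for the derivative of $s(\theta,\cdot)$ along the fibre of the cell over $\theta$.
\end{theorem}

\subsection{Reduction to one germ}\label{sec: reduction}

By induction on the dimension, it suffices to construct $s$ on a given $C^2$ cell, outside a subset of lower dimension. A coordinate projection identifies the cell with an open set $\Omega\subseteq\R^N$, in such a way that its fibres are the slices on which the first $N-n$ coordinates are constant. We may assume $n\ge1$. From now on, $x$ denotes a point of $\Omega$. Let $E(x)\in\R^{N\times n}$ be definable, with columns that form a basis of the tangent space to the fibre, orthonormal in the Riemannian metric.

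Let $\mathcal F$ be an ultrafilter of definable subsets of $\Omega$ that has no member of dimension less than $N$. It suffices to show that, for every such $\mathcal F$, some open member carries a definable $C^1$ solver with the required properties. Indeed, if $\Omega$ were not covered by finitely many open sets that carry such a solver and a set of lower dimension, then the complements of all these sets would lie in a common ultrafilter.

Fix $\mathcal F$. Let $K$ be the field of \emph{germs}, i.e.\ of definable functions $\Omega\to\R$ modulo equality on a member of $\mathcal F$. A first-order statement about germs holds in $K$ if and only if it holds pointwise on a member of $\mathcal F$ \cite[Chapter 5]{Coste}. Thus $K$ is an elementary extension of our structure, and the theorems of calculus hold for $K$-definable maps. A definable family of sets indexed by $x$ is a $K$-definable set. In particular, the solution sets form one closed set $S\subseteq K^m$, and \emph{the points of $S$ are the germs of solvers}.

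Every germ is $C^1$ on an open member of $\mathcal F$. For $y\in K^m$, define
\[
Dy:=\frac{\partial y}{\partial x}\,E\in K^{m\times n}.
\]
Real numbers are the constant germs, and $D$ annihilates them. Our task is to find a point $y\in S$ for which $Dy$ is small.

An element of $K$ is \emph{finite} if its absolute value is at most a real number. It then differs by an infinitesimal from a unique real number, denoted by $\lim a$. For $\rho>0$, we write $a=O(\rho)$ if $a/\rho$ is finite and $a=o(\rho)$ if $\lim a/\rho=0$. We also write $O(\rho)$ and $o(\rho)$ for the sets of such $a$. For $Z\subseteq K^k$, let $\lim Z$ be the set of limits of its finite points. We use the following theorem \cite{MS,vdD97}:
\begin{equation}\label{eq: standard part}
\text{if $Z$ is $K$-definable, then $\lim Z$ is closed and definable, and $\dim\lim Z\le\dim Z$.}
\end{equation}

\subsection{Boxes}

A \emph{box} is a product $\prod_i[\alpha_i,\beta_i]\subseteq K^k$ with \emph{real} $\alpha_i<\beta_i$. Let $f$ be a $K$-definable map on a box, represented by a definable map $f(x,b)$. We write $f'$ for its derivative in $b$ and $f^D$ for the germ of $(\partial f/\partial x)E$. We call $f$ \emph{prepared} on a box if, for all $x$ in a member of $\mathcal F$, the representative is $C^3$ near $\{x\}\times\text{box}$, and each partial derivative of order at most three of each component of $f$ has constant sign on the box. In that case,
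\begin{equation}\label{eq: chain}
D(f(b))=f^D(b)+f'(b)\,Db\qquad\text{and}\qquad(f')^D=(f^D)' .
\end{equation}

\begin{lemma}\label{lem: boxes}
Let $\BB\subseteq K^k$ be a box.
\begin{enumerate}
\item For every $K$-definable $Z\subseteq K^k$, some box in $\BB$ is contained in $Z$ or disjoint from it.
\item Every $K$-definable map $f$ on $\BB$ is prepared on some box in $\BB$.
\item If $f$ is finite at the real points of $\BB$, then this box can be chosen so that $f$, $f'$ and $f''$ are bounded on it by a real number. At its real points, $b\mapsto\lim f(b)$ is then $C^1$ with derivative $\lim f'(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The boundary of $Z$ has dimension less than $k$. By \eqref{eq: standard part}, some box in $\BB$ misses it. This proves (1), because boxes are definably connected.

The representative of $f$ is $C^3$ outside a closed definable set of lower dimension, whose fibres have dimension less than $k$ for almost every $x$. Applying (1) to the germ of these fibres and to the sign conditions gives (2).

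A prepared function is monotone in each variable, so it is bounded by its values at the corners of the box, which are real points. It is also convex or concave in each variable. Hence, on a box in the interior, its partial derivatives are bounded by difference quotients with a real step. The same argument applied to $f'$ bounds $f''$. The last assertion follows from Taylor's theorem.
\end{proof}

\section{Proofs of the main results}
\label{sec: proofs}

\subsection{Separate budgets}

The plan for Theorem~\ref{thm: budgets} is to fix the variables a few at a time. We begin with those whose range is largest relative to their budget. Fixing them at a generic level costs the others almost nothing. The levels move with the input, and we record this motion in a real matrix $\Delta$.

\begin{proposition}\label{prop: budgets}
Let $P\subseteq K^m\times K^l$ be a $K$-definable $C^1$ manifold whose projection $S$ onto $K^m$ is nonempty, closed and bounded in $K^m$. Let $M$ be a positive diagonal matrix over $K$, let $\Delta\in\R^{m\times n}$, and let $0<\lambda<\mu$ be real. Call $u\in K^m$ a \emph{normal} at $p\in P$ if $u^TM^{-1}\dot y=0$ for all $(\dot y,\dot z)\in\tspace_pP$. Suppose that
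\begin{equation}\label{eq: normal bound}
\norm{u^T(M^{-1}Dy+\Delta)}\le\lambda\norm{u}
\end{equation}
for all $p=(y,z)\in P$ and all normals $u$ at $p$. Then some $y\in S$ satisfies
\[
\norm{M^{-1}Dy+\Delta}\le c_m\mu,\qquad c_m:=\sqrt{m(m+1)/2}.
\]
\end{proposition}
\begin{proof}
We use induction on $m$, the case $m=0$ being empty. Choose a real $\epsilon>0$ with
\[
\lambda':=(\lambda+\epsilon)\sqrt{1+\epsilon^2}+\epsilon\sqrt m\,\lambda<\mu .
\]

\emph{Step 1: rescaling.}
Replace $S$ by a definably connected component and $P$ by the preimage of that component, which is open in $P$. If $S$ is a point, then every vector is a normal and we are done. Otherwise, let $[a_i,b_i]$ be the range of the $i$th coordinate on $S$, and put $\rho_i:=b_i-a_i$. The $i$th unit vector is a normal wherever this coordinate is extremal. With $\Delta_i$ the $i$th row of $\Delta$, we get
\begin{equation}\label{eq: endpoints}
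\norm{Da_i/M_i+\Delta_i}\le\lambda,\qquad\norm{Db_i/M_i+\Delta_i}\le\lambda .
\end{equation}

Let $h:=\max_i\rho_i/M_i>0$ and $\alpha_i:=\lim\rho_i/(hM_i)$. Let $G:=\{i\mid\alpha_i>0\}$, which is nonempty, and let $J$ be its complement. For $i\in G$, put
\[
\hat y_i:=\alpha_i\frac{y_i-a_i}{\rho_i},\qquad\hat M_i:=\frac1h,\qquad\beta_i:=\frac{\rho_i}{\alpha_ihM_i}.
\]
For $i\in J$, put $\hat y_i:=y_i$, $\hat M_i:=M_i$ and $\beta_i:=1$. The diagonal matrix $\beta$ has limit $I$. Differentiation gives
\begin{equation}\label{eq: drift}
M^{-1}Dy+\Delta=\beta\hat M^{-1}D\hat y+\delta(\hat y).
\end{equation}
Here, the $i$th row of $\delta(\hat y)$ is $\Delta_i$ for $i\in J$. For $i\in G$, it is the convex combination of the two rows in \eqref{eq: endpoints} with weights $1-\hat y_i/\alpha_i$ and $\hat y_i/\alpha_i$. So the rows indexed by $G$ form a matrix of norm at most $\sqrt m\,\lambda$.

In the new coordinates and with the weights $\hat M$, the normals are the vectors $\hat u=\beta u$. Since $\delta$ is finite, \eqref{eq: normal bound} and \eqref{eq: drift} imply
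\begin{equation}\label{eq: normal bound hat}
\norm{\hat u^T(\hat M^{-1}D\hat y+\lim\delta(\hat y))}\le(\lambda+\epsilon)\norm{\hat u}.
\end{equation}
A real orthogonal change of the coordinates $\hat y_G$ commutes with $\hat M$ and $D$. It preserves \eqref{eq: normal bound hat} and the bound on the rows, if we transform $\delta$ accordingly.

\emph{Step 2: choosing a slice.}
Let $\Gamma\subseteq\R^G$ be the limit of the range of $\hat y_G$. It is definable by \eqref{eq: standard part} and projects onto $[0,\alpha_i]$ for $i\in G$, so $k:=\dim\Gamma\ge1$. Choose a point near which $\Gamma$ is a $k$-dimensional manifold, and rotate so that its tangent space there is spanned by the first $k$ axes. Write
\[
\hat y_G=(t,\eta),\qquad t\in K^k,\qquad y':=(\eta,y_J)\in K^{m-k},
\]
and let $M'$ be the part of $\hat M$ that belongs to $y'$. There are a box $\BB\subseteq K^k$ and an open ball $U$ with real centre and radius such that $\Gamma\cap(\BB\times\overline U)$ is the graph of a real $C^1$ map $g$ with values in $U$ and $\norm{g'}\le\epsilon/2$.

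For $t\in\BB$, let $P_t$ be the set of points of $P$ with first coordinates $t$ and with $\eta\in U$. The set of $t$ with $P_t\ne\emptyset$ meets every box in $\BB$, by the definition of $\Gamma$. By Lemma~\ref{lem: boxes}, we may shrink $\BB$ so that every $P_t$ is nonempty.

Call $p\in P_t$ \emph{good} if there is a matrix $\Lambda$ with $\norm{h^{-1}M'^{-1}\Lambda}\le\epsilon$ such that every $\dot t$ extends to a vector $(\dot t,\Lambda\dot t,\dot z)\in\tspace_pP$. This is a definable condition. Suppose that $P_t$ contained a bad point for every $t$ in some box. Choose one definably, say $p(t)=(t,\eta(t),y_J(t),z(t))$. At real points, the map
\[
\psi(t):=\big(\eta(t),\,h^{-1}M_J^{-1}(y_J(t)-a_J)\big)
\]
has limit $(g(t),0)$, because $\rho_j=o(hM_j)$ for $j\in J$. By Lemma~\ref{lem: boxes}, there is a real $t$ near which $p$ is $C^1$ and at which $\lim\psi'(t)=(g'(t),0)$. The derivative $p'(t)$ then shows that $p(t)$ is good, a contradiction. By Lemma~\ref{lem: boxes}(1), we can therefore fix a \emph{real} $t\in\BB$ such that all points of $P_t$ are good.

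\emph{Step 3: induction.}
The coordinate $t$ is a submersion at good points, so $P_t$ is a $C^1$ manifold in $K^{m-k}\times K^l$. Any point of $P$ over $t$ with $\eta\in\overline U$ has $\lim\eta=g(t)\in U$. Hence the projection of $P_t$ onto $K^{m-k}$ is closed and bounded, and $\hat\Delta:=\lim\delta(\hat y)$ is constant on $P_t$. Split $\hat\Delta$ into its first $k$ rows $\Delta_t$ and the remaining rows $\Delta'$. Then $\norm{\Delta_t}\le\sqrt m\,\lambda$.

Let $u'$ be a normal of $P_t$ at $p$ for the weights $M'$, and put $\tilde\Lambda:=h^{-1}M'^{-1}\Lambda$. Every tangent vector of $P$ at $p$ is the sum of a tangent vector of $P_t$ and a vector $(\dot t,\Lambda\dot t,\dot z)$. Thus $(-\tilde\Lambda^Tu',u')$ is a normal of $P$. Since $Dt=0$, inequality \eqref{eq: normal bound hat} gives
\[
\norm{u'^T(M'^{-1}Dy'+\Delta')}\le(\lambda+\epsilon)\sqrt{1+\epsilon^2}\,\norm{u'}+\epsilon\norm{\Delta_t}\norm{u'}\le\lambda'\norm{u'}.
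\]
By induction, some point of $P_t$ satisfies $\norm{M'^{-1}Dy'+\Delta'}\le c_{m-k}\mu$. At that point,
\[
\norm{\hat M^{-1}D\hat y+\hat\Delta}^2\le m\lambda^2+c_{m-k}^2\mu^2<c_m^2\mu^2 .
\]
By \eqref{eq: drift}, the norm of $M^{-1}Dy+\Delta$ differs from that of $\hat M^{-1}D\hat y+\hat\Delta$ by an infinitesimal. The last inequality above is between real numbers, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: budgets} and its uniform version]
Let $P$ be the germ of the fibres of $\PP$ over the inputs, and let $M:=\diag(M_1,\dots,M_m)$. A point $p=(y,z)\in P$ is the germ of a section of $\PP$. For a unit vector $v$, the vector $Dp\,v$ solves the linearised problem with $\dot x=Ev$. It differs from the solution in \eqref{eq: budget} by a tangent vector of $P$. Therefore \eqref{eq: normal bound} holds with $\Delta=0$ and $\lambda=1$. If $m\ge2$, then $c_m<m$, and Proposition~\ref{prop: budgets} gives $y\in S$ with $\norm{M^{-1}Dy}\le m$. If $m=1$, take $y=\min S$ and argue as for \eqref{eq: endpoints}. Section~\ref{sec: reduction} completes the proof.
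\end{proof}

\subsection{The sharp constant}

Slicing loses a factor because it fixes the motion along the solution set without optimising it. To prove Theorem~\ref{thm: sharp}, we improve an approximate solver from coarse to fine scales, and never let the norm of its derivative grow appreciably.

Let $M(x)$ now be the supremum in \eqref{eq: sharp}. If $M=\infty$ on a member of $\mathcal F$, we take $s=s_0$. The case $M=0$ is treated at the end. Until then, assume $0<M<\infty$ and \emph{replace $E$ by $E/M$}. We seek $y\in S$ with $\norm{y-s_0}\le\tau$ and $\norm{Dy}\le1+\epsilon$.

Call $y\in S$ \emph{controlled} if the following holds. Whenever $a\in K^m$, $Q$ is real and positive definite, and $y$ minimises $\norm{a-\cdot}_Q$ on $S$, we have
\begin{equation}\label{eq: controlled}
\norm{u^TDy}\le\norm{u}\qquad\text{for }u:=Q(a-y).
\end{equation}

\begin{lemma}\label{lem: controlled}
Every $y\in S$ with $\norm{y-s_0}\le\tau$ is controlled.
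\end{lemma}
\begin{proof}
Choose an open member of $\mathcal F$ on which $a$ and $y$ are $C^1$, the minimality holds pointwise, and $\kappa(x,y(x))\le M(x)$. Fix $x$ in it and a unit vector $v\in\R^n$. For small real $t>0$, put $x_t:=x+tE(x)v$. By \eqref{eq: kappa}, there are $\eta_t\in S(x_t)$ with $\norm{\eta_t-y(x)}\le t+o(t)$ as $t\to0$. Hence
\[
0\le\norm{a(x_t)-\eta_t}_Q^2-\norm{a(x_t)-y(x_t)}_Q^2=2t\,u^TDy\,v-2u^T(\eta_t-y(x))+o(t).
\]
It follows that $-u^TDy\,v\le\norm u$ for every unit vector $v$.
\end{proof}

Call $w\in K^k$ \emph{slow} if $Dw$ is finite, and then write $\bD w:=\lim Dw$. A \emph{convex subgroup} $L$ of $K$ is an additive subgroup that is convex for the order. Examples are $O(\rho)$ and $o(\rho)$. Convex subgroups are real vector spaces, and they are totally ordered by inclusion. We say that $(w,L)$ is \emph{admissible} if $w\in K^m$ is slow, $\dist(w,S)\in L$, and all points of $S\cap(w+L^m)$ are controlled. In that case, $(w',L)$ is admissible for every slow $w'\in w+L^m$. Fix a $K$-definable map $\pi$ that sends each point of $K^m$ to a nearest point of $S$.

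A nearest point to a slow point need not be slow. The next lemma repairs this by a generic real perturbation.

\begin{lemma}\label{lem: landing}
Let $(w,L)$ be admissible.
\begin{enumerate}
\item The distance from $w$ to $S$ in any real norm $\norm{\cdot}_Q$ is slow.
\item Let $\rho\in L$ be positive and slow, with $\dist(w,S)=O(\rho)$, and let $f(b):=\pi(w+\rho b)$. Every box in $K^m$ contains a box on which $f$ is prepared and on which $f^D$ and $(f-w)/\rho$ are bounded by a real number, together with their first two derivatives. At its real points, $f(b)$ is slow.
\item The set $S\cap(w+L^m)$ contains a slow point.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ be a nearest point for $\norm{\cdot}_Q$, at distance $d>0$. It lies in $w+L^m$, so it is controlled. With the finite vector $\tilde u:=Q(y-w)/d$, we have
\begin{equation}\label{eq: Dd}
Dd=\tilde u^TDy-\tilde u^TDw .
\end{equation}
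This proves (1).

For (2), put $r(b):=w+\rho b-f(b)$ and $g(b):=\norm{r(b)}^2/(2\rho)$. For real $b$, we have $r(b)=O(\rho)$, so $f(b)$ is controlled. Pass to a box on which $f$ and $g$ are prepared. Since $g(b')\le\norm{w+\rho b'-f(b)}^2/(2\rho)$, with equality at $b'=b$, we have $g'=r^T$. At real points,
\begin{equation}\label{eq: gD}
g^D(b)=\frac{r^T}{\rho}\big(Dw+b\,D\rho-D(f(b))\big)-\frac{\norm r^2}{2\rho^2}\,D\rho ,
\end{equation}
which is finite by \eqref{eq: controlled}. By Lemma~\ref{lem: boxes}, $(g^D)'$ is finite on a smaller box. By \eqref{eq: chain}, the entries of $(g^D)'$ are those of $r^D=Dw+b\,D\rho-f^D$. So $f^D$ is finite there. Now apply Lemma~\ref{lem: boxes}(3) to $f^D$ and to $(f-w)/\rho$.

For (3), either $w\in S$, or we apply (2) with $\rho=\dist(w,S)$.
\end{proof}

We will also use Parrott's theorem \cite{Parrott,DKW}: for a real matrix $A$ and subspaces $W$ and $V$, there is a matrix $T=P_WTP_V$ such that
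\begin{equation}\label{eq: Parrott}
\norm{A+T}=\max\{\norm{P_{W^\perp}A},\norm{AP_{V^\perp}}\}.
\end{equation}

\begin{proposition}\label{prop: sharp}
Let $(w,L)$ be admissible and let $\lambda>\max\{1,\norm{\bD w}\}$ be real. Then there is a slow $y\in S\cap(w+L^m)$ with $\norm{\bD y}<\lambda$.
\end{proposition}
\begin{proof}
The subspace
\[
V(L):=\{\bD\phi\mid\phi\in L\text{ is slow}\}\subseteq\R^{1\times n}
\]
consists of the changes to a gradient that can be made by a correction in $L$. We use induction on the dimension of $V:=V(L)$. Every slow $y\in w+L^m$ satisfies
\begin{equation}\label{eq: frozen}
\bD y\,P_{V^\perp}=\bD w\,P_{V^\perp}.
\end{equation}
If $V=0$, the claim follows from Lemma~\ref{lem: landing}(3).

Otherwise, let $L'$ be the union of all convex subgroups $L''\subseteq L$ with $V(L'')\ne V$. These form a chain, so $V':=V(L')$ is a proper subspace of $V$. By construction,
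\begin{equation}\label{eq: jump}
V(L'')=V\quad\text{for every convex subgroup $L''$ with }L'\subsetneq L''\subseteq L .
\end{equation}
By the induction hypothesis, it suffices to find a slow $w'\in w+L^m$ with
\begin{equation}\label{eq: goal}
\dist(w',S)\in L'\qquad\text{and}\qquad\norm{\bD w'}<\lambda .
\end{equation}
Call a positive slow element of $L\setminus L'$ a \emph{radius}. Radii exist because $V'\neq V$.

\medskip
\emph{Case 1: there is a radius $\phi$ such that no radius is $o(\phi)$.}
Take a slow point of $S\cap(w+L^m)$. Since $V(O(\phi))=V$, we can add a slow vector of size $O(\phi)$ to it and obtain $w_1$ with
\[
\bD w_1=A:=\bD w\,P_{V^\perp},\qquad\dist(w_1,S)=O(\phi).
\]
If $w_1\in S$, take $w':=w_1$. Otherwise, choose a real $\mu$ with $\max\{1,\norm{A}\}<\mu<\lambda$ and put
\[
Q:=(\mu^2I-AA^T)^{-1}.
\]
Let $y\in S$ be nearest to $w_1$ for $\norm{\cdot}_Q$, at distance $d$. By Lemma~\ref{lem: landing}, $d$ is slow. Put
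\[
\xi:=\bD d\in V,\qquad\gamma:=\lim\frac{y-w_1}{d},\qquad u:=Q\gamma .
\]
Then $\gamma^TQ\gamma=1$ and $A\xi^T=0$. From \eqref{eq: Dd} and \eqref{eq: controlled}, we get $\norm{\xi+u^TA}\le\norm u$. The two summands are orthogonal, so
\[
\norm{\xi}^2\le u^T(I-AA^T)u\le u^TQ^{-1}u=1 .
\]
Let $w':=w_1+d\gamma$. Its limiting derivative is $A+\gamma\xi$. As $\gamma^TQ\gamma=1$ implies $\gamma\gamma^T\preceq Q^{-1}$, we find
\[
(A+\gamma\xi)(A+\gamma\xi)^T=AA^T+\norm\xi^2\gamma\gamma^T\preceq\mu^2I .
\]
Finally, $\dist(w',S)\le\norm{y-w'}=o(\phi)$. This distance is slow and cannot be a radius, so it lies in $L'$. This proves \eqref{eq: goal}.

\medskip
\emph{Case 2: for every radius $\phi$, some radius is $o(\phi)$.}
For every positive $r\in L\setminus L'$, there is a radius in $O(r)$ by \eqref{eq: jump}, and hence one in $o(r)$. In particular, $V(o(r))=V$. We will find a piece of $S$ that is a tube whose thickness lies in $L'$, and adjust the motion along the tube by Parrott's theorem.

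\emph{The axis of the tube.}
For a slow $y\in S\cap(w+L^m)$ and a radius $\rho$, consider the definable set
\[
\Gamma(y,\rho):=\lim\frac{S-y}{\rho}\subseteq\R^m .
\]
Choose $(y_*,\rho)$ so that $k:=\dim\Gamma(y_*,\rho)$ is maximal. Near some point, $\Gamma(y_*,\rho)$ is a $k$-dimensional manifold, and the nearest-point map onto it is single-valued and $C^1$ of rank $k$. At real $b$ in that neighbourhood, this map equals $\lim(\pi(y_*+\rho b)-y_*)/\rho$. Apply Lemma~\ref{lem: landing}(2) there, and fix $m-k$ suitable coordinates of $b$ at real values. We obtain a prepared map
\[
f\colon\BB\to S\cap(w+L^m)
\]
on a box $\BB\subseteq K^k$, such that $f^D$, $(f^D)'$, $f'/\rho$ and $f''/\rho$ are bounded by a real number and $\lim f'(b)/\rho$ has rank $k$ at real points. After shrinking $\BB$, one subspace $N\subseteq\R^m$ is complementary to the images of all these limits. Write $N_K$ for its span over $K$. If $k=0$, then $\BB$ is a point and $N=\R^m$.

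\emph{The thickness of the tube.}
Consider
\[
R:=\{(b,t)\in\BB\times[0,\rho]\mid f(b)+e\in S\text{ for some }e\in N_K\text{ with }\norm e=t\}.
\]
By cell decomposition and Lemma~\ref{lem: boxes}, we may shrink $\BB$ so that there are prepared functions $0=r_0<\dots<r_q=\rho$ on it, with each band between consecutive graphs contained in $R$ or disjoint from it. Treat the $r_j$ in turn. If the value of $r_j$ at the centre of the current box lies in $L'$, pass to an orthant of the box on which $r_j$ is at most that value. If not, pass to an orthant on which it is at least that value. Such orthants exist by monotonicity. The last index of the first kind and its successor give nonnegative elements $\sigma\in L'$ and $\sigma'\in L\setminus L'$, with $\sigma'\le\rho$, such that $\BB\times(\sigma,\sigma')$ is contained in $R$ or disjoint from it.

Choose a radius $\rho_1=o(\sigma')$. Then $\sigma=o(\rho_1)$ and $\rho_1=o(\rho)$. Let $c$ be the centre of the final box, and put
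\[
y:=f(c),\qquad J:=\lim f'(c)/\rho,\qquad W:=\operatorname{Im}J .
\]
The point $y$ is slow, with $\bD y=\lim f^D(c)$.

Suppose that the band is contained in $R$. For $a\in\R^k$ and real $t>0$, there is then an $e\in N_K$ of norm $t\rho_1$ with $f(c+\rho_1a/\rho)+e\in S$. So $\Gamma(y,\rho_1)$ contains a point $Ja+\bar e$ with $\bar e\in N$ and $\norm{\bar e}=t$. The definable map $Ja+\bar e\mapsto(a,\norm{\bar e})$ shows that $\dim\Gamma(y,\rho_1)\ge k+1$, contrary to the choice of $k$. Hence the band is disjoint from $R$.

The map $(b,\hat e)\mapsto(f(b)-y)/\rho+\hat e$ on $\BB\times N_K$ has a second derivative bounded by a real number, and its derivative at $(c,0)$ has a finite inverse. By the inverse function theorem, every $y'\in S$ with $y'-y=O(\rho_1)$ can be written as $f(b)+e$ with $b-c=O(\rho_1/\rho)$, $e\in N_K$ and $e=O(\rho_1)$. Since the band misses $R$, we have in fact
\begin{equation}\label{eq: tube}
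y'=f(b)+e,\qquad\lim b=c,\qquad\norm e\le\sigma .
\end{equation}
It follows that $\Gamma(y,\rho_1)=W$.

\emph{Motion across the tube.}
By Lemma~\ref{lem: landing}(2), the point $y':=\pi(y+\rho_1v)$ is slow for a dense set of $v\in\R^m$. Since $\Gamma(y,\rho_1)=W$, the vector $(y+\rho_1v-y')/\rho_1$ has limit $u:=P_{W^\perp}v$. By \eqref{eq: controlled}, $\norm{u^T\bD y'}\le\norm u$. Differentiating \eqref{eq: tube} gives
\[
Dy'=f^D(b)+\frac{f'(b)}{\rho}\,(\rho\,Db)+De .
\]
The columns of $De$ lie in $N_K$, and $W\oplus N=\R^m$. Therefore $\rho\,Db$ and $De$ are both finite. Thus $e$ is slow with entries in $L'$, so the rows of $\bD e$ lie in $V'$. Multiplying by $u^T$ on the left and by $P_{V'^\perp}$ on the right, we obtain $u^T\bD y'P_{V'^\perp}=u^T\bD y\,P_{V'^\perp}$. By density,
\[
\norm{P_{W^\perp}A}\le1,\qquad\text{where }A:=\bD y\,P_{V'^\perp}.
\]

\emph{Motion along the tube.}
By \eqref{eq: frozen}, also $\norm{AP_{V^\perp}}\le\norm{\bD w}$. So \eqref{eq: Parrott} gives $T=J\Xi$, with the rows of $\Xi$ in $V$, such that $\norm{A+T}<\lambda$. As $V(o(\rho))=V$, there is a slow $\phi\in K^k$ with $\phi=o(\rho)$ and $\bD\phi=\Xi$. Let $y'':=f(c+\phi/\rho)\in S$. By \eqref{eq: chain},
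\[
Dy''=f^D+\frac{f'}{\rho}\Big(D\phi-\frac\phi\rho D\rho\Big),\qquad\text{so}\qquad\bD y''=\bD y+T .
\]
Add a slow vector in $(L')^m$ to $y''$ to obtain $w'$ with
\[
\bD w'=\bD y''P_{V'^\perp}=(A+T)P_{V'^\perp}.
\]
This $w'$ satisfies \eqref{eq: goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: sharp} and its uniform version]
In case (i), put $w:=\lim s_0$ and $L:=o(1)$, so that $Dw=0$. In case (ii), let $d:=\norm{s_0}$. If $d=0$, take $y=0$. Otherwise, \eqref{eq: controlled} with $a=0$ and $Q=I$ gives $\norm{Dd}\le1$. Put $w:=d\lim(s_0/d)$ and $L:=o(d)$, so that $\norm{Dw}\le1$. In both cases, $w+L^m$ contains $s_0$ and lies within distance $\tau$ of it. By Lemma~\ref{lem: controlled}, $(w,L)$ is admissible. Proposition~\ref{prop: sharp} with $\lambda=1+\epsilon$ gives the required point of $S$.

It remains to treat $M=0$, where we leave $E$ unscaled. The proof of Lemma~\ref{lem: controlled} now gives \eqref{eq: controlled} with right-hand side zero, so the point $w$ above has $Dw=0$. If $w\in S$, we are done. Otherwise, $\rho:=\dist(w,S)$ has $D\rho=0$ by \eqref{eq: Dd}, and \eqref{eq: gD} vanishes at real points. By monotonicity, $g^D$ vanishes identically on a box where it is prepared. Hence $f^D=0$ there, and $y:=f(b)$ has $Dy=0$ for real $b$ in that box. Section~\ref{sec: reduction} completes the proof.
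\end{proof}

\subsection{Smooth branches at every input}

\begin{corollary}\label{cor: branches}
Let $\PP$ be a regular definable problem that satisfies \eqref{eq: budget} for continuous, positive, definable $M_i$, and put $M:=\diag(M_i)$. Suppose that either the solution sets are compact and $C>m$, or all $M_i$ are equal and $C>1$. Then $\X$ is covered by finitely many definable open sets, each carrying a definable $C^1$ map $(s,\zeta)$ with $(x,s(x),\zeta(x))\in\PP$ and $\norm{M(x)^{-1}Ds(x)}<C$ at every point.
\end{corollary}
\begin{proof}
If all $M_i$ are equal, then \eqref{eq: budget} implies $\kappa(x,y)\le M_1(x)$, by following a curve in $\PP$. In either case, Theorem~\ref{thm: uniform} and definable choice give a partition of $\X$ into $C^2$ cells $Z$ with $C^2$ sections $\sigma\colon Z\to\R^{m+l}$ of $\PP$, whose weighted derivative along $Z$ has norm less than $C$.

At $x\in Z$, extend $D\sigma(x)$ to a linear map $T(x)$ on $\tspace_x\X$ whose graph is tangent to $\PP$. On $(\tspace_xZ)^\perp$, we may alter $T(x)$ by any linear map into the tangent space of the fibre of $\PP$. By \eqref{eq: budget} and \eqref{eq: Parrott}, we can thereby make the weighted norm of its $y$-part less than $C$. Choose $T$ definably, refine the cells so that it is $C^1$, and extend it by zero on the normal space of $\X$.

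Let $r$ be a definable $C^2$ retraction of a neighbourhood of $Z$ onto $Z$. Send $x$ to the point of the fibre of $\PP$ over $x$ that is nearest to
\[
\sigma(r(x))+T(r(x))(x-r(x)).
\]
By the implicit function theorem, this definable map is well defined and $C^1$ near every point of $Z$. Its derivative on $Z$ is $T$, since the nearest-point map fixes $\PP$. By continuity, the strict bound holds on a definable open neighbourhood of $Z$.
\end{proof}

\section{Limits of the results}
\label{sec: limits}

\begin{example}[$\epsilon$ cannot be zero]\label{ex: frames}
Given $x$ on the unit sphere in $\R^3$, find an orthonormal basis $(y_1,y_2)$ of $x^\perp$. Here $\kappa=1$. A $C^2$ solver satisfies $\norm{Ds[\dot x]}^2=\norm{\dot x}^2+2\omega(\dot x)^2$, where $\omega=y_2^T\,dy_1$. Since $d\omega$ is the area form up to sign, $\kappa[s]>1$ on a dense subset of any open set on which $s$ is $C^2$.
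\end{example}

\begin{example}[Closedness and the supremum are needed]
For $x_2>0$, let $S(x)$ be the open interval $(x_1-x_2,x_1+x_2)$. Then $\kappa=0$. A definable map whose derivative vanishes almost everywhere takes finitely many values on a dense set, so it cannot be a solver. Next, for $0<x<1$, let $S(x)$ be the tangent line to the parabola at $s_0(x)=(x,x^2)$. Then $\kappa(x,s_0(x))=0$, but no solver is constant on an interval. So the supremum in \eqref{eq: sharp} cannot be replaced by $\kappa(x,s_0(x))$.
\end{example}

The last two examples use a standard consequence of cell decomposition. Along the curves of a definable family, a definable function has a bounded number of intervals of monotonicity. The integral of the absolute value of its derivative along such a curve is therefore at most a constant times its supremum there.

\begin{example}[Only the spectral norm can be matched]
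For $x\in\R^n$ with $x_n>0$, let $S(x)$ be the sphere of radius $x_n^2$ about $x$. The derivative of the least-squares solution map has rank one, and its norm tends to $1$ as $x_n\to0$. For any definable solver, the mean of $\norm{Ds-I}$ over $[0,1]^{n-1}\times[\delta,2\delta]$ tends to $0$ with $\delta$. Thus, for $n\ge2$, no definable solver approximates the least-squares derivative uniformly. In the Frobenius norm, \eqref{eq: sharp} would fail by a factor $\sqrt n$.
\end{example}

\begin{example}[The factor in Theorem~\ref{thm: budgets} cannot be $1+\epsilon$]\label{ex: hexagon}
Let $\theta_j:=j\pi/3$ and $\xi_j:=(\cos\theta_j,\sin\theta_j)$ for $j=1,\dots,6$. The surface $\X:=\{(e^{\xi_j\ell})_j\mid\ell\in\R^2\}$ is semialgebraic, and so is its metric $\norm{d\ell}^2=\frac13\sum_j(dx_j/x_j)^2$. Define an embedded closed curve $\gamma$ in $\R^6$ by
\[
\gamma_j(\theta):=\sqrt{3+\cos(2\theta-2\theta_j)+\sin(\theta-\theta_j)},
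\]
and let $S(x):=\{\diag(x)\gamma(\theta)\mid\theta\in\R\}$. Let $A(\theta)$ have the rows $\gamma_j(\theta)\xi_j$, and put $v_\varphi:=(\cos\varphi,\sin\varphi)^T$. Summing over $j$ gives
\[
\norm{A(\theta)v_\varphi}^2=9+\tfrac32\cos(2\theta-2\varphi),\qquad\gamma'(\theta)^TA(\theta)v_\theta=\tfrac32 .
\]
So $\norm{A(\theta)}^2=21/2$, and the leading left singular vector is never orthogonal to $\gamma'$. By compactness,
\[
\lambda:=\max_\theta\norm{P_{\gamma'(\theta)^\perp}A(\theta)}<\sqrt{21/2}.
\]
The hypothesis \eqref{eq: budget} holds with $M_j:=\lambda x_j$. A definable solver has the form $\diag(x)g(x)$ with $g$ bounded, and its weighted derivative is $(A+Dg)/\lambda$. The curves $x_1=\text{const}$ and $x_3=\text{const}$ are straight lines in the $\ell$-plane, so the mean of $\norm{Dg}$ over large parallelograms tends to zero. The essential supremum of the weighted norm is therefore at least $\sqrt{21/2}/\lambda>1$.
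\end{example}

\section{Application to Tucker decompositions}
\label{sec: Tucker}

Let $\X$ be the manifold of real $n_1\times\dots\times n_D$ tensors of multilinear rank $(m_1,\dots,m_D)$, with the Frobenius metric, and assume $m_d<n_d$ for all $d$. An orthogonal Tucker decomposition of $X\in\X$ is a tuple $(C,U_1,\dots,U_D)$ in which $U_d\in\R^{n_d\times m_d}$ has orthonormal columns and
\[
X=(U_1\otimes\dots\otimes U_D)\,C .
\]
All factors are measured in the Frobenius norm. The decompositions of $X$ form one orbit of $O(m_1)\times\dots\times O(m_D)$, and the problem is regular and semialgebraic. Let $\sigma_d(X)$ be the $m_d$th singular value of the $d$th flattening of $X$. Dewaele \cite{Dew} showed that the least-squares condition numbers of $C$ and $U_d$ are $1$ and $1/\sigma_d$.

\subsection{All factors at once}

\begin{corollary}
Let $m:=\prod_dm_d+\sum_dn_dm_d$. There is a semialgebraic map $X\mapsto(C,U_1,\dots,U_D)$ that returns a Tucker decomposition of every $X\in\X$ and satisfies, for almost every $X$ and all $d$,
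\[
1\le\kappa[C](X)\le m,\qquad\frac1{\sigma_d(X)}\le\kappa[U_d](X)\le\frac m{\sigma_d(X)} .
\]
\end{corollary}
\begin{proof}
By \cite{KL}, every tangent vector $\dot X$ is the image of a tuple $(\dot C,\dot U_1,\dots,\dot U_D)$ with $U_d^T\dot U_d=0$. The terms of the product rule are then pairwise orthogonal. With $C_{(d)}$ the $d$th flattening of $C$, this gives
\[
\norm{\dot X}_F^2=\norm{\dot C}_F^2+\sum_d\norm{\dot U_dC_{(d)}}_F^2\ge\norm{\dot C}_F^2+\sum_d\sigma_d^2\norm{\dot U_d}_F^2 .
\]
Apply Theorem~\ref{thm: budgets} with budget $1$ for the entries of $C$ and budget $1/\sigma_d$ for those of $U_d$. The lower bounds hold wherever the map is differentiable, because its derivative solves the linearised problem.
\end{proof}

In this decomposition, a small singular value of one flattening affects only the corresponding basis. Gaps between singular values play no role.

\subsection{A canonical core}

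The singular values of a matrix are a canonical form under orthogonal equivalence, and they depend on the matrix with condition number $1$. Theorem~\ref{thm: sharp} gives nearly the same for every compact group.

\begin{corollary}
Let $G\subseteq O(m)$ be a closed subgroup and $\epsilon>0$. There is a semialgebraic map $c\colon\R^m\to\R^m$ with $c(y)\in Gy$ and $c(gy)=c(y)$ for all $y$ and all $g\in G$, such that $\kappa[c]\le1+\epsilon$ outside a $G$-invariant semialgebraic set of lower dimension.
\end{corollary}
\begin{proof}
Generators of the ring of invariants give a polynomial map $q$ whose fibres are the orbits \cite{PS}. Let $n$ be the dimension of its image, which is the generic rank of $Dq$. By stratification and Sard's theorem, removing a closed semialgebraic set of lower dimension from the image leaves an $n$-dimensional manifold $\X'$ over which $q$ is a submersion. Define a semialgebraic Riemannian metric on $\X'$ by
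\[
\norm{\dot x}:=\min\{\norm{\dot y}\mid Dq(y)[\dot y]=\dot x\}.
\]
By invariance, this does not depend on the choice of $y$ in the fibre. The problem $S(x):=q^{-1}(x)$ has $\kappa\le1$. Take a solver $s$ from Theorem~\ref{thm: sharp}, extend it semialgebraically to the whole image of $q$, and put $c:=s\circ q$. Over $\X'$ we have $\norm{Dq}\le1$. The preimage of a set of dimension less than $n$ has empty interior, which proves the claim.
\end{proof}

Apply this to $O(m_1)\times\dots\times O(m_D)$ acting on cores. If $C$ is any core of $X$, then $c(C)$ is again a core of $X$. It does not depend on the choice of $C$, and it is unchanged by orthogonal changes of basis in $X$. Near a given tensor, we may take $C$ to be the least-squares solution map of \cite{Dew}, whose derivative there has norm $1$. Hence this canonical core has condition number at most $1+\epsilon$ for almost every $X\in\X$. We do not claim that the bases which accompany this particular core are well-conditioned.

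\section{Conclusion}
\label{sec: conclusion}

For definable problems, least-squares condition numbers tell us what can be achieved as well as what cannot. If the solution sets are closed, a chosen set of variables can be computed almost everywhere within $1+\epsilon$ of the supremum of its condition number over the solutions near a minimum-norm or bounded reference solver. If the problem is regular with compact solution sets, any allocation of sensitivity that is feasible to first order at all solutions is realised almost everywhere by one solver, up to the number $m$ of outputs.

Two questions remain open. The best factor in Theorem~\ref{thm: budgets} exceeds $1$ by Example~\ref{ex: hexagon}, but we do not know whether it must grow with $m$. Our solvers also come from a compactness argument, and it would be valuable to find efficient ones for particular problems, beginning with the Tucker decomposition.

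\begin{thebibliography}{DKW82}

\bibitem[Cos00]{Coste} M. Coste, \emph{An introduction to o-minimal geometry}, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

\bibitem[DD17]{DD} A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017), 2201--2223.

\bibitem[DKW82]{DKW} C. Davis, W. M. Kahan and H. F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, \emph{SIAM J. Numer. Anal.} 19 (1982), 445--469.

\bibitem[DDV00]{HOSVD} L. De Lathauwer, B. De Moor and J. Vandewalle, A multilinear singular value decomposition, \emph{SIAM J. Matrix Anal. Appl.} 21 (2000), 1253--1278.

\bibitem[Dew25]{Dew} N. Dewaele, Which variables of a numerical problem cause ill-conditioning?, arXiv:2503.20437, 2025.

\bibitem[DV24]{DV} N. Dewaele and N. Vannieuwenhoven, Which constraints of a numerical problem cause ill-conditioning?, \emph{Numer. Math.} (2024), arXiv:2305.11547.

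\bibitem[Dri97]{vdD97} L. van den Dries, $T$-convexity and tame extensions II, \emph{J. Symbolic Logic} 62 (1997), 14--34.

\bibitem[Dri98]{vdD98} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem[FS18]{FS} C. Fefferman and P. Shvartsman, Sharp finiteness principles for Lipschitz selections, \emph{Geom. Funct. Anal.} 28 (2018), 1641--1705.

\bibitem[Hal14]{Hal} I. Halupczok, Non-Archimedean Whitney stratifications, \emph{Proc. London Math. Soc.} 109 (2014), 1304--1362.

\bibitem[Her71]{Hermes} H. Hermes, On continuous and measurable selections and the existence of solutions of generalized differential equations, \emph{Proc. Amer. Math. Soc.} 29 (1971), 535--542.

\bibitem[KL10]{KL} O. Koch and C. Lubich, Dynamical tensor approximation, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2360--2375.

\bibitem[LRT24]{LRT} A. Lerario, L. Rizzi and D. Tiberio, Quantitative approximate definable choices, arXiv:2409.14869, 2024.

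\bibitem[MS94]{MS} D. Marker and C. Steinhorn, Definable types in o-minimal theories, \emph{J. Symbolic Logic} 59 (1994), 185--198.

\bibitem[Par78]{Parrott} S. Parrott, On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem, \emph{J. Funct. Anal.} 30 (1978), 311--328.

\bibitem[PR23]{PR} A. Parusi\'nski and A. Rainer, Definable Lipschitz selections for affine-set valued maps, arXiv:2306.09155, 2023.

\bibitem[PS85]{PS} C. Procesi and G. Schwarz, Inequalities defining orbit spaces, \emph{Invent. Math.} 81 (1985), 539--554.

\bibitem[Ric66]{Rice} J. R. Rice, A theory of condition, \emph{SIAM J. Numer. Anal.} 3 (1966), 287--310.

\bibitem[YC04]{YC} Y. Yomdin and G. Comte, \emph{Tame geometry with application in smooth analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
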